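# When Truth Wins: Confirmation Bias and Knockout Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with a common confirmation bias observe public signals, some of them ambiguous, and average their beliefs over a network, as in Fernandes (2023). No network reaches the less biased consensus more often than its best member would alone. We characterize the weighted networks that attain this ceiling asymptotically, however weak the evidence, for priors in any fixed finite set that produces no ties. Assume strong connectivity and self-weights bounded away from zero. A sequence of networks of arbitrary sizes attains the ceiling if and only if the weight placed on others vanishes and the networks approach a *knockout tournament*: equally influential groups merge two at a time, and each merger is insulated from the rest of society. Such sequences exist for every population size. If all agents are equally influential, the size must eventually be a power of two. We also determine, for every fixed network and generic parameters, the limiting probability of the less biased consensus as social influence vanishes. It equals the accuracy of one pivotal member.

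## 1. Introduction

A person who reads unclear evidence as support for her current view can stay wrong forever. A society might do better, since its members start from different views and some of them escape the trap. This helps only if those who are right can persuade the others, and persuasion is difficult. Everyone has seen the same news, nobody knows who is right, and a mistaken majority keeps finding new support for its mistake.

Fernandes (2023) models this situation and identifies two long-run consensuses, one less biased than the other. The quantity of interest is the probability $p$ of the better one. That paper leaves the analysis of $p$ open and simulates it on eight networks with at most four agents. The simulations suggest that opposed partisans can help, that equal centrality matters, and that linking opponents can backfire. This raises the question of how much a network can do against confirmation bias, and which networks do the most.

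A simple comparison shows that $p$ never exceeds the accuracy of the best member acting alone. The ceiling is high. If society contains a strong partisan of each side, one of them is nearly certain to end up right. Reaching the ceiling, however, requires that one correct agent, wherever she is placed, can convert everybody else, even when the evidence is very weak relative to the bias.

Our main result, Theorem 3, shows that weighted networks can achieve this asymptotically, and in only one way. Agents must put little weight on others in each period, and the network must be close to a knockout tournament. When two equally influential groups disagree, their misreadings cancel and the unambiguous evidence settles the dispute. The united group then meets another group of its own influence, through much weaker ties, and the process repeats.

The converse is the harder half. Among all strongly connected networks with self-weights bounded away from zero, directed or not and of any size, nothing else works. Theorem 2 is a quantitative version whose constants do not depend on the population. Theorem 1 treats networks that fall short of the ceiling: for a fixed network and generic parameters, it gives the limit of $p$ as social influence vanishes. Throughout, the bias is common and the signals are public. In the three theorems, priors come from a fixed finite set that produces no ties.

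Section 2 discusses related work, Section 3 sets out the model, and Section 4 states the results. Section 5 applies them to optimal and classic networks, and Section 6 concludes. Appendix A contains the auxiliary lemmas and Appendix B the main proofs.

## 2. Literature review and contribution

The model is that of Fernandes (2023), with general weights on links. It combines the interpretation rule of Fryer, Harms and Jackson (2019), which builds on Rabin and Schrag (1999), with averaging in the manner of DeGroot (1974) and Jadbabaie et al. (2012). Our single-agent formula is a gambler's ruin computation of the kind used by Rabin and Schrag. None of our proofs relies on the convergence results of these papers.

The idea that biased individuals can form an accurate group is due to others. Mercier and Sperber (2011) argue for it on psychological grounds, and Zollman (2010) stresses the value of limited communication and temporary disagreement. Gabriel and O'Connor (2024) find in simulated networks that moderate confirmation bias often improves group learning. Sikder et al. (2020) use mean-field methods to show how opposed biased camps can offset each other. Mansuri et al. (2026) derive a mean-field threshold for recovery from a wrong majority when reconsideration favors the correct answer. The best-member benchmark is the "truth wins" standard of small-group psychology (Lorge and Solomon, 1955; Laughlin and Ellis, 1986). We give a necessary and sufficient condition on the network for meeting that standard.

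Golub and Jackson (2010) show that DeGroot societies aggregate independent information exactly when the largest individual influence vanishes. Here there is no private information to aggregate, and their condition is neither necessary nor sufficient for attaining the ceiling. Our question is closer to contagion from small seeds (Morris, 2000) and to amplifiers of selection, where weights and self-loops are also essential (Pavlogiannis et al., 2018).

Hierarchies of weakening interactions go back to Simon and Ando (1961) and Dyson (1969). Our estimates use the energy method for electrical networks (Doyle and Snell, 1984), applied to symmetrized flows as is customary for nonreversible chains (Gaudillière and Landim, 2014). The main new technical step is Lemma 6. It says that if a lazy Markov chain can spend nearly half its time in each proper subset when started outside that subset, then the chain is nearly a balanced binary hierarchy.

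## 3. The model

**Notation.** The agents are $N=\{1,\dots,n\}$, with $n\ge2$. For $A\subseteq N$, $\mathbf 1_A$ is its indicator vector and $A^c=N\setminus A$. A *proper* set is neither empty nor $N$. For a matrix $Q$, write $Q(j,A)=\sum_{i\in A}Q_{ji}$. For a vector $u$, write $\operatorname{osc}_A u=\max_Au-\min_Au$.

### 3.1. Network structure

A *network* is a matrix $W=bI+(1-b)\hat g$, where $0<b<1$ and $\hat g$ is irreducible and row-stochastic. Self-loops in $\hat g$ are allowed. The *influence* vector $\pi$ is the invariant distribution of $W$. The *exposure* of the network is
$$r(W)=\max_i\,(1-W_{ii}).$$
Define the flows of attention
$$F_{ij}=\pi_iW_{ij},\qquad F(A,B)=\sum_{i\in A,\,j\in B}F_{ij},\qquad \kappa(A,B)=\frac{F(A,B)+F(B,A)}2 .$$
Invariance gives $F(A,A^c)=F(A^c,A)$. We denote this common value by $\Phi(A)$.

### 3.2. Signals, opinions and interpretation

The state is $\theta\in(0,1)\setminus\{\frac12\}$. Public signals are independent over time. Each is ambiguous with probability $\mu\in(0,1)$. An unambiguous signal equals $1$ with probability $\theta$ and $0$ otherwise. Agent $i$ has a Beta belief with parameters $(\alpha_{i,t},\beta_{i,t})$ and opinion $y_{i,t}=\alpha_{i,t}/(\alpha_{i,t}+\beta_{i,t})$.

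All agents have bias $\gamma\in(\frac12,1]$. As in Fernandes (2023), each period brings one independent uniform draw $U_t$, shared by everyone. An agent with $y_{i,t-1}\ge\frac12$ reads an ambiguous signal as $1$ when $U_t\le\gamma$. Any other agent reads it as $1$ when $U_t\le1-\gamma$. In the remaining cases it is read as $0$. Unambiguous signals are read correctly.

### 3.3. Belief evolution

If $s_t\in\{0,1\}^N$ is the vector of readings, then
$$\alpha_t=W\alpha_{t-1}+bs_t,\qquad \beta_t=W\beta_{t-1}+b(\mathbf 1-s_t).$$
Define the *convictions* $x_t=(\alpha_t-\beta_t)/b$ if $\theta>\frac12$, and $x_t=(\beta_t-\alpha_t)/b$ if $\theta<\frac12$. A positive conviction is on the correct side. The dynamics become
$$x_t=Wx_{t-1}+\xi_t\mathbf 1+\chi_t\operatorname{sgn}(x_{t-1}).\tag{1}$$
Here $\operatorname{sgn}(0)\in\{-1,1\}$ is fixed by the tie rule. The pairs $(\xi_t,\chi_t)$ are i.i.d., take values in $\{(1,0),(-1,0),(0,1)\}$, and have means
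$$h=\mathbb E\xi_t=(1-\mu)|2\theta-1|,\qquad c=\mathbb E\chi_t=\mu(2\gamma-1).$$
We call $\rho=h/c$ the *evidence-to-bias ratio*.

Let $P_t=\{i:\operatorname{sgn}x_{i,t}=1\}$. The *accuracy* of society is
$$p(W,x_0)=\Pr(P_t=N\text{ for all large }t).$$
On this event $x_{i,t}/t\to h+c$ almost surely, while $\alpha_{i,t}+\beta_{i,t}=bt+O(1)$. All opinions then converge to the less biased consensus, which is $(1-\mu)\theta+\mu\gamma$ if $\theta>\frac12$ and $(1-\mu)\theta+\mu(1-\gamma)$ otherwise. The converse is immediate, so $p$ is the probability studied by Fernandes.

A *prior set* is a finite set $\mathcal X\subset\mathbb R\setminus\mathbb Z$ of possible initial convictions. Excluding integers ensures that an isolated agent never faces a tie.

## 4. Theoretical results

### 4.1. Single individual case

An isolated agent follows the walk $z_t=z_{t-1}+\xi_t+\chi_t\operatorname{sgn}z_{t-1}$. Let $q(z)$ be the probability that $z_t\to+\infty$ from $z_0=z$.

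**Proposition 1 (the ceiling).** *The function $q$ is nondecreasing, $p$ is nondecreasing in $x_0$, and*
$$\min_iq(x_{i,0})\le p(W,x_0)\le\max_iq(x_{i,0}).$$
*If $\rho\ge1$, then $q\equiv1$. If $\rho<1$, put $\zeta_+=\frac{1-h-c}{1+h+c}$ and $\zeta_-=\frac{1+h-c}{1-h+c}$. For noninteger $z>0$,*
$$q(z)=1-\frac{(1-\zeta_-)\,\zeta_+^{\lceil z\rceil}}{1-\zeta_+\zeta_-},\qquad q(-z)=\frac{(1-\zeta_+)\,\zeta_-^{\lceil z\rceil}}{1-\zeta_+\zeta_-}.$$

Only the case $\rho<1$ is therefore of interest. We write $G$ for the random set of agents who would end on the correct side if each faced the realized signals alone.

### 4.2. Networked society

First fix $\hat g$ and let $H_s=e^{s(\hat g-I)}$. A *schedule for $A$* is a right-continuous function $S:[0,\infty)\to2^N$ with finitely many jumps, such that $S(0)\subseteq A$ and $S(t)=N$ for large $t$. It describes an order in which $A$ might convert society. The *persuasive power* of $A$ is
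$$\varphi(A)=\sup_{S}\ \inf_{t>0,\ j\in S(t)}v^S_j(t),\qquad v^S_j(t)=\frac1t\int_0^tH_{t-s}(j,S(s))\,ds,$$
where the supremum is over schedules for $A$. The number $v_j^S(t)$ is the share of $j$'s accumulated evidence that was interpreted by converts. The function $\varphi$ depends only on $\hat g$. It is nondecreasing, with $\varphi(\emptyset)=0$ and $\varphi(N)=1$.

**Theorem 1 (pivotal member).** *Fix $\hat g$ and a vector $x_0$ with noninteger entries. Suppose that $\rho<1$ and that $(1-\rho)/2$ is not one of the finitely many values of $\varphi$. Then*
$$\lim_{b\to1}p\big(bI+(1-b)\hat g,\,x_0\big)=\max_{A:\ \varphi(A)>(1-\rho)/2}\ \ \min_{i\in A}\,q(x_{i,0}).$$

**Example 1.** On the complete network, $\varphi(A)=|A|/n$. Indeed, for proper $A$, $H_s(j,A)$ tends to $|A|/n$, from above if $j\in A$ and from below otherwise. The first outsider to enter a schedule gives the upper bound. Waiting at $A$ for a long time and then jumping to $N$ gives the lower bound. In the limit, society is as accurate as its $k$-th best member, where $k=\lfloor n(1-\rho)/2\rfloor+1$. Under weak evidence this is roughly the median member.

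We now describe the networks whose pivotal member is the best one.

**Definition 1 (knockout defect).** Disjoint nonempty sets $A,B$ form an *$\epsilon$-match* if
$$|\pi(A)-\pi(B)|\le\epsilon\,\pi(A\cup B)\qquad\text{and}\qquad\Phi(A\cup B)\le\epsilon^2\kappa(A,B).$$
The *$\epsilon$-blocks* are defined recursively. Singletons are $\epsilon$-blocks, and so is the union of two $\epsilon$-blocks that form an $\epsilon$-match. The *knockout defect* is
$$\Delta(W)=\inf\{\epsilon>0:\ N\text{ is an }\epsilon\text{-block}\}.$$

The first condition makes the two sides nearly equally influential. The second makes them listen to each other much more than to anyone else. A decomposition of $N$ into matches is a binary tree with the agents as leaves, which we call a *bracket*. There are finitely many brackets, so $N$ is an $\epsilon$-block for every positive $\epsilon\ge\Delta(W)$. The defect does not depend on $b$.

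**Theorem 2 (evidence needed for truth to win).** *Fix $\theta,\mu,\gamma$ with $\rho<1$, a prior set $\mathcal X$, and $\eta>0$. There is $r_0>0$ such that the following holds for every network, of any size, with $r(W)\le r_0$.*

1. *If $\Delta(W)\le\rho/20$, then $p(W,x_0)\ge\max_iq(x_{i,0})-\eta$ for all $x_0\in\mathcal X^N$.*
2. *If $\rho\le10^{-6}$ and $\Delta(W)>200\rho$, then there is a proper set $A$ such that $p(W,x_0)\le\max_{i\notin A}q(x_{i,0})+\eta$ for all $x_0\in\mathcal X^N$.*

In the second case, the members of $A$ cannot rescue society even if all of them are right. At small exposure, the ratio $\rho$ needed for every agent to be able to correct society is thus of order $\min\{\Delta(W),1\}$, uniformly over networks. We have not optimized the constants.

**Definition 2 (self-correction).** Fix $\mu$ and $\gamma$. A sequence of networks $W_k$, on populations $N_k$ of arbitrary sizes, is *self-correcting* if for every state $\theta\ne\frac12$ and every prior set $\mathcal X$,
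$$\max_{x_0\in\mathcal X^{N_k}}\Big[\max_iq(x_{i,0})-p(W_k,x_0)\Big]\longrightarrow0 .$$

**Theorem 3 (characterization).** *A sequence of networks whose self-weights are uniformly bounded away from zero is self-correcting if and only if*
$$r(W_k)\to0\qquad\text{and}\qquad\Delta(W_k)\to0 .$$

The condition involves neither $\mu$ nor $\gamma$. A designer needs to know neither the state nor the location of the partisans.

## 5. Optimal and classic networks

**Proposition 2 (existence).** *Take a binary tree with $n$ leaves, numbered from left to right, in which every internal node has two children. Let leaf $i$ have depth $d_i$ and put $D=\max_id_i$. Let $l_i$ be the depth of the last common ancestor of $i$ and $i+1$. For $\epsilon,r\in(0,1)$, set*
$$\pi_i=2^{-d_i},\qquad F_{i,i+1}=F_{i+1,i}=r\,2^{-D-1}(\epsilon^2/2)^{D-1-l_i}.$$
*Let $W_{ij}=F_{ij}/\pi_i$ for neighbors on the line, and put the remaining weight on the diagonal. Then $W$ has influence vector $\pi$, exposure in $[r/2,r]$, and $\Delta(W)\le\epsilon$.*

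Self-correcting sequences therefore exist for every $n$, with at most two neighbors per agent.

**Example 2.** Fernandes (2023) simulates $\mu=0.6$, $\gamma=1$, $b=\frac12$ and $\theta\in\{0.2,0.8\}$. For an isolated agent with a flat prior, ties favor the truth in one state and not in the other. Proposition 1 gives average accuracy $\frac12[q(\frac12)+q(-\frac12)]=0.700$, against the simulated $0.702$.

With one mild partisan on each side, whose convictions are $\pm2$, his eight networks have accuracies between $0.787$ and $0.844$. Along any self-correcting sequence, the lower limit of the accuracy for the same priors is at least $q(\frac32)>0.995$. To see this, lower every conviction by $\frac12$ and use monotonicity.

**Corollary 1 (powers of two).** *Consider self-correcting sequences as in Theorem 3. For fixed $n$, the possible limits of their influence vectors are exactly the probability vectors whose entries are integer powers of $\frac12$. If all agents in each network are equally influential, then $|N_k|$ is a power of two for all large $k$.*

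**Corollary 2 (equal weights).** *Let $\hat g$ put equal weights on the neighbors in a connected simple undirected graph with $n\ge3$, and let $i$ have minimum degree. If $\rho<\frac13$ and $x_0$ has noninteger entries, then*
$$\limsup_{b\to1}p(W,x_0)\le\max_{j\ne i}q(x_{j,0}).$$
*The constant $\frac13$ cannot be increased.*

Among such graphs, only the pair can be made self-correcting. Unequal weights can nonetheless arise from unweighted links between communities. If $\hat g$ has rational entries, replace each agent by a large community with a shared prior. Let each member of community $i$ direct a fraction $\hat g_{ij}$ of her links to community $j$. Because signals are public, the communities follow (1) exactly.

Correction takes time. Let $t^*\le\infty$ be the first date from which $P_t=N$ forever.

**Corollary 3 (speed).** *Fix parameters with $\rho\le10^{-6}$, a prior set $\mathcal X$, and $\eta>0$. There is $r_0>0$ such that the following holds for all $r\le r_0$ and $n\ge2$.*

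1. *Some line on $n$ agents, with exposure in $[r/2,r]$, satisfies for all $x_0\in\mathcal X^N$*
$$\Pr\Big(G\ne\emptyset,\ \ t^*>\big\lceil\tfrac{40}{\rho r}\,n^{2\log_2(40/\rho)}\big\rceil\Big)\le\eta.$$
2. *Every network on $n$ agents with exposure $r$ has a proper set $A$ such that, for all $x_0\in\mathcal X^N$,*
$$\Pr\Big(G\subseteq A,\ \ t^*\le\tfrac1{4r}\,(n/2)^{2\log_2(1/(200\rho))}\Big)\le\eta.$$

At small fixed exposure, the best worst-case correction time is thus polynomial in $n$, with exponent $2\log_2(1/\rho)+O(1)$.

## 6. Conclusions

With public signals and a common bias, a network can make society asymptotically as accurate as its best member. To do so for arbitrarily weak evidence, it must let agents first form their own views, then set equal groups against each other, and keep each dispute local until it is settled. This is consistent with the simulated benefits of equal centrality, and it explains why additional links can do harm.

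The remedy has limits. It needs very weak ties and much time, and the consensus it selects is the less biased one rather than the true state. An exact formula for $p$ at fixed exposure remains open, as does the case of unequal biases.

## Appendix A. Auxiliary definitions and lemmas

Write $r=r(W)$ and
$$u_t^A(j)=\frac1t\sum_{s=0}^{t-1}W^s(j,A),\qquad T_A=\frac{\pi(A)}{\Phi(A)},\qquad T_N=\infty .$$
Thus $u^A_t(j)$ is the expected share of its first $t$ periods that the Markov chain $W$, started at $j$, spends in $A$.

### A.1. From beliefs to occupation times

In this subsection, the parameters (with $\rho<1$) and the prior set are fixed, $x_0\in\mathcal X^N$, and $\tau=\max_{z\in\mathcal X}|z|$. Random constants depend on the sequence $(\xi_t,\chi_t)$ and on the fixed data, but not on $n$, $W$ or $x_0$.

A statement holds *for small exposure* if it holds whenever $r\le r_1$, for some such random constant $r_1$ that is almost surely positive. Given $\eta>0$, we can then choose a deterministic $r_0>0$ with $\Pr(r_1<r_0)\le\eta$.

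**Lemma 1 (early phase).** *There are a random constant $a>0$ and a random integer $\sigma\ge1$ such that $P_t=G$ for $\sigma\le t\le a/r$.*

*Proof.* The isolated walk has drift $h+c>0$ on the positive side and $h-c<0$ on the negative side. It therefore changes sign finitely often, and $|z_t|/t$ has a positive limit. Started in $\mathcal X$, it never equals zero. Let $\sigma$ be a date from which none of the walks started in $\mathcal X$ changes sign, and put
$$a=\frac13\inf_{z_0\in\mathcal X,\ t\ge0}\frac{|z_t|}{\tau+t}>0 .$$
Let $z_{i,t}$ be the walk started at $x_{i,0}$. Note that $\|(W-I)x_s\|_\infty\le2r(\tau+s)$. Suppose that $t\le a/r$ and that $x_{i,s}$ and $z_{i,s}$ have the same sign for all $s<t$. Then $|x_{i,t}-z_{i,t}|\le2rt(\tau+t)<|z_{i,t}|$, so the signs also agree at $t$. ∎

**Lemma 2 (linear bounds).** *For each $\delta>0$ there are a constant $L$ and a random constant $M$ with the following property. Let $S_0,\dots,S_{t-1}$ be any sequence of sets that changes at most $k$ times, and put*
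$$v=\frac1t\sum_{s<t}W^{t-1-s}(j,S_s),\qquad E=(\delta+Lr)t+Lk+M .$$
*If $S_s\subseteq P_s$ for all $s<t$, then $x_{j,t}\ge ct(\rho-1+2v)-E$. If $P_s\subseteq S_s$ for all $s<t$, then $x_{j,t}\le ct(\rho-1+2v)+E$.*

*Proof.* Iterating (1) gives
$$x_{j,t}=(W^tx_0)_j+\sum_{s=1}^t(\xi_s-\chi_s)+2\sum_{s=1}^t\chi_sW^{t-s}(j,P_{s-1}).$$
Since $\chi_s\ge0$, replacing $W^{t-s}(j,P_{s-1})$ by $w_s=W^{t-s}(j,S_{s-1})\in[0,1]$ gives a bound in the required direction. Replacing $(\xi_s,\chi_s)$ by $(h,c)$ then turns the two sums into $ct(\rho-1+2v)$. It remains to bound the error of this second replacement.

Every set $S$ satisfies $\|(W-I)\mathbf 1_S\|_\infty\le r$, so $\sum_s|w_{s+1}-w_s|\le rt+k$. Choose an integer $\ell>\delta^{-2}$ and cut time into consecutive intervals $J$ of length $\ell$. Freezing $w_s$ at its first value on each interval changes $2\sum_s(\chi_s-c)w_s$ by at most $2\ell(rt+k)$. The remaining error, including the initial term, is at most
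$$\tau+2\ell+\Big|\sum_{s\le t}(\xi_s-\chi_s-h+c)\Big|+2\sum_{J\subseteq[1,t]}\Big|\sum_{s\in J}(\chi_s-c)\Big| .$$
This expression involves neither the network nor the sets. By the strong law and $\operatorname{Var}\chi_s\le\frac14$, its ratio to $t$ converges almost surely to a limit of at most $\ell^{-1/2}<\delta$. Hence it is at most $\delta t+M$ for all $t$, with $M$ finite. Take $L=2\ell$. ∎

The bound is pathwise, so the sets $S_s$ may depend on the signals.

**Lemma 3 (barrier).** *Fix $\bar u<(1-\rho)/2$. The following holds for small exposure. If $G\subseteq A$, $T\le\infty$, and $u^A_t(j)\le\bar u$ for all $j\notin A$ and $1\le t\le T$, then $P_t\subseteq A$ for $\sigma\le t\le T$.*

*Proof.* Lemma 1 covers $t\le a/r$. For later $t$, argue by induction. Apply Lemma 2 with $S_s=N$ for $s<\sigma$ and $S_s=A$ afterwards. For $j\notin A$,
$$x_{j,t}\le-ct(1-\rho-2\bar u)+2\sigma+(\delta+Lr)t+L+M .$$
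Take $\delta=c(1-\rho-2\bar u)/2$. Since $t>a/r$, the right side is negative for small exposure. ∎

### A.2. Estimates on blocks

In this subsection $\epsilon\le1/20$. If $A,B$ form an $\epsilon$-match with union $C$, then $\Phi(A)=\kappa(A,B)+\kappa(A,C^c)$ and $\kappa(A,C^c)\le\Phi(C)$. Hence
$$\kappa(A,B)\le\Phi(A)\le(1+\epsilon^2)\kappa(A,B),\qquad\Phi(C)\le\epsilon^2\Phi(A),\qquad T_C\ge T_A/\epsilon^2.\tag{2}$$
Along the decomposition of a block, define $R_{\{i\}}=0$ and $R_C=R_A+R_B+1/\kappa(A,B)$. We claim that $R_C\le3/(2\kappa(A,B))$. By induction and (2), $R_A\le3\epsilon^2/(2\Phi(A))\le3\epsilon^2/(2\kappa(A,B))$. The same bound holds for $R_B$, and $1+3\epsilon^2\le3/2$, which proves the claim. Therefore
$$R_C\,\Phi(C)\le2\epsilon^2,\qquad R_C\,\Phi(A)\le2.\tag{3}$$

**Lemma 4 (oscillation).** *Let $C$ be an $\epsilon$-block, $u\ge0$ and $f=u-Wu$. Put $\|f\|_C=\sum_{i\in C}\pi_i|f_i|$. Then*
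$$\operatorname{osc}_Cu\le R_C\big(\|f\|_C+\Phi(C)\max_Cu\big).$$
*The same holds with $W$ replaced by its time reversal $W^*_{ij}=F_{ji}/\pi_i$.*

*Proof.* Let $\mathcal E_C=\frac12\sum_{i,j\in C}F_{ij}(u_i-u_j)^2$. We first show by induction that
$$(\operatorname{osc}_Cu)^2\le R_C\,\mathcal E_C.\tag{4}$$
For a match $C=A\cup B$, let $d=\min_{i\in A,j\in B}|u_i-u_j|$. Then $\operatorname{osc}_Cu\le\operatorname{osc}_Au+\operatorname{osc}_Bu+d$ and $\mathcal E_C\ge\mathcal E_A+\mathcal E_B+\kappa(A,B)d^2$. The Cauchy–Schwarz inequality gives (4).

Next, invariance of $\pi$ gives, for any set $C$,
$$\sum_{i\in C}\pi_if_i=\sum_{i\in C,\,j\notin C}F_{ji}u_i-\sum_{i\in C,\,j\notin C}F_{ij}u_j.\tag{5}$$
In particular, $\sum_{i\in C,j\notin C}F_{ij}u_j\le\|f\|_C+\Phi(C)\max_Cu$. Let $v=u-\frac12(\max_Cu+\min_Cu)\mathbf 1$. Then $|v_i|\le\frac12\operatorname{osc}_Cu$ on $C$, and $|v_j|\le u_j+\max_Cu$ everywhere. Hence
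$$\begin{aligned}\mathcal E_C&\le\sum_{i\in C}\pi_iv_i^2-\sum_{i,j\in C}F_{ij}v_iv_j=\sum_{i\in C}\pi_iv_if_i+\sum_{i\in C,\,j\notin C}F_{ij}v_iv_j\\&\le(\operatorname{osc}_Cu)\big(\|f\|_C+\Phi(C)\max_Cu\big).\end{aligned}$$
Combine this with (4). Time reversal preserves $\pi$, $\Phi$ and $\kappa$, so the proof also applies to $W^*$. ∎

**Lemma 5 (occupation of a block).** *Let $A$ be an $\epsilon$-block. Then*
$$u_t^A(j)\ge1-4\epsilon^2-\frac t{2T_A}\qquad(j\in A).\tag{6}$$
*If $A$ forms an $\epsilon$-match with an $\epsilon$-block $B$, and $C=A\cup B$, then*
$$u_t^A(j)\ge\frac12-\epsilon-\frac t{2T_C}-\frac{4T_A}t\qquad(j\in C),\tag{7}$$
$$u_t^A(j)\ge\frac12-\epsilon-\frac t{2T_C}\qquad(j\in A).\tag{8}$$

*Proof.* Let $u=u^A_t$, so that $0\le u\le1$ and $f=u-Wu=(\mathbf 1_A-W^t\mathbf 1_A)/t$. Let $(X_s)$ be the stationary chain. For any set $S$, the probability of a jump out of $S$ within $s$ steps is at most $s\Phi(S)$, and likewise for a jump into $S$. So for $S\supseteq A$,
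$$\sum_{i\in S}\pi_iu_i=\pi(A)-\frac1t\sum_{s<t}\Pr(X_0\notin S,\,X_s\in A)\ge\pi(A)-\frac{t\,\Phi(S)}2.\tag{9}$$
Also $\|f\|_A=\Pr(X_0\in A,X_t\notin A)/t\le\Phi(A)$. Lemma 4 and (3) give $\operatorname{osc}_Au\le4\epsilon^2$. Together with (9) for $S=A$, this proves (6).

By (9), the $\pi$-average of $u$ on $C$ is at least $\frac{1-\epsilon}2-\frac t{2T_C}$. Since $\|f\|_C\le2\pi(A)/t$, Lemma 4 and (3) give $\operatorname{osc}_Cu\le4T_A/t+2\epsilon^2$. This proves (7).

Finally, $\|f\|_B=\Pr(X_0\in B,X_t\in A)/t\le\Phi(B)$, so $\operatorname{osc}_Bu\le4\epsilon^2$. Since $f\ge0$ on $A$, identity (5) for $A$ gives $\Phi(A)\max_Au\ge F(A,B)\min_Bu$. Moreover, $F(A,B)\ge\Phi(A)-\Phi(C)\ge(1-\epsilon^2)\Phi(A)$. Thus $\max_Au\ge\min_Bu-\epsilon^2$, and so $\min_Au\ge\max_Cu-9\epsilon^2$. As $9\epsilon^2\le\epsilon/2$, (8) follows. ∎

### A.3. Rigidity

**Lemma 6 (rigidity).** *Let $r(W)\le\frac12$ and $0<\delta\le10^{-6}$. Suppose that every proper set $A$ has a witness, meaning a pair $(j,t)$ with $j\notin A$ and $u_t^A(j)\ge\frac12-\delta$. Then $\Delta(W)\le200\delta$.*

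*Proof.* Put $\epsilon=200\delta$. Partition $N$ into as few $\epsilon$-blocks as possible, and call them *parts*. Suppose that there are at least two. We will find two parts that form an $\epsilon$-match, contradicting minimality.

For a part $D$ and a set $S$ disjoint from it, define the rates
$$w(D,S)=F(D,S)/\pi(D),\qquad w(D)=w(D,D^c)\in(0,\tfrac12].$$

**Step 1: a balance equation for the parts.** Fix a starting point $j$ and let $m_t(S)=\sum_{s<t}W^s(j,S)$. For a union $S$ of parts, put
$$I_t=\sum_{D\not\subseteq S}w(D,S)\,m_t(D),\qquad O_t=\sum_{D\subseteq S}w(D,S^c)\,m_t(D).$$
We claim that, for all $t\ge0$,
$$\big|W^t(j,S)-\mathbf 1_S(j)-(I_t-O_t)\big|\le\delta\,(I_t+O_t+2).\tag{10}$$

Let $g_i=m_t(\{i\})/\pi_i$. Then $\pi_i(g-W^*g)_i=\mathbf 1_{\{i\}}(j)-W^t(j,\{i\})$. Put $e_D=\mathbf 1_D(j)+W^t(j,D)$, so that $\sum_De_D=2$. Lemma 4 and (3) give
$$\operatorname{osc}_Dg\le2\epsilon^2\Big(\frac{e_D}{\Phi(D)}+\max_Dg\Big).$$
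Now $\max_Dg\le m_t(D)/\pi(D)+\operatorname{osc}_Dg$ and $2\epsilon^2/(1-2\epsilon^2)\le\delta$. Therefore
$$\operatorname{osc}_Dg\le\delta\Big(\frac{e_D}{\Phi(D)}+\frac{m_t(D)}{\pi(D)}\Big).$$
The expected number of jumps from $D$ to a disjoint set $S'$ in the first $t$ steps is $\sum_{i\in D,k\in S'}g_iF_{ik}$. It differs from $w(D,S')m_t(D)$ by at most $F(D,S')\operatorname{osc}_Dg\le\delta\,(w(D,S')m_t(D)+e_D)$. Expected entries into $S$ minus expected exits equal $W^t(j,S)-\mathbf 1_S(j)$. Summing over the parts proves (10).

In Steps 2–4 we fix a part $A$, write $\lambda=w(A)$, and assume the following.

> **(H)** Some parts other than $A$, possibly none, are grouped into disjoint pairs. Each unpaired part $D$ has $w(D)\le\lambda$. Each part $D$ paired with $D'$ has $w(D,(D\cup D')^c)\le\lambda/2$.

Under (H), $w(D,S)\le\lambda$ whenever $S$ is a union of unpaired parts and $D\not\subseteq S$.

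**Step 2: witnesses are late.** Let $S$ be an unpaired part with $w(S)\ge(1-7\delta)\lambda$, and let $(j,t)$ be a witness for it. Put $d_s=(1+8\delta)s-2m_s(S)$. By (10),
$$W^s(j,S)\le(1+\delta)\lambda\,(s-m_s(S))-(1-8\delta)\lambda\,m_s(S)+2\delta\le\lambda d_s+2\delta .$$
Hence $d_{s+1}\ge(1-2\lambda)d_s+1$. As $d_0=0$ and $\lambda\le\frac12$,
$$d_t\ge\frac{1-(1-2\lambda)^t}{2\lambda}\ge\frac t{1+2\lambda t}.$$
The witness property gives $d_t\le10\delta t$. It follows that
$$\lambda t\ge\frac1{21\delta}.\tag{11}$$

**Step 3: a partner for $A$.** Let $B\ne A$ be a part that maximizes $w(B,A)$. Take a witness $(j,t)$ for $A$ and apply (10) with $S=A$:
$$0\le(1+\delta)\,w(B,A)\,(\tfrac12+\delta)t-(1-\delta)\lambda(\tfrac12-\delta)t+2\delta .$$
By (11), $2\delta\le42\delta^2\lambda t$. Hence
$$w(B,A)\ge\frac{(1-\delta)(1-2\delta)-84\delta^2}{(1+\delta)(1+2\delta)}\,\lambda\ge(1-7\delta)\lambda.\tag{12}$$
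By (H), the part $B$ is unpaired. Thus Step 2 applies to $B$ as well.

**Step 4: the pair leaks little.** Let $C=A\cup B$ and
$$\ell=w(A,C^c)+w(B,C^c),\qquad\Lambda=\max_{D\not\subseteq C}w(D,C),$$
with $\Lambda=0$ if $C=N$. Now take a witness $(j,t)$ for $B$. By (10) with $S=A$, and by (12),
$$1\ge(1-8\delta)\lambda(\tfrac12-\delta)t-(1+\delta)\lambda\,m_t(A)-2\delta .$$
With (11), this gives $m_t(A)\ge(\frac12-27\delta)t$. Consequently $m_t(C^c)\le28\delta t$.

By (11), $t\ge20$, so at least $t/5$ integers $s$ lie in $[3t/4,t)$. One of them satisfies $W^s(j,C^c)\le140\delta$. For this $s$, both $m_s(A)$ and $m_s(B)$ are at least $(\frac14-27\delta)t$. Apply (10) at time $s$ with $S=C$:
$$-140\delta\le(1+\delta)\,28\delta t\,\Lambda-(1-\delta)(\tfrac14-27\delta)\,t\,\ell+2\delta .$$
Using (11) again, we obtain
$$\ell\le113\,\delta\Lambda+12000\,\delta^2\lambda.\tag{13}$$
Since $\Lambda\le\lambda$, in particular $\ell\le114\,\delta\lambda$.

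**Step 5: improving the leak to order $\delta^2$.** Let $\lambda_0=\max_Dw(D)$, and begin with no pairs. As long as some unpaired part has $w(D)\ge228\delta\lambda_0$, choose an unpaired part with the largest rate and pair it with the partner from Step 3. Each pair so formed has leak at most $114\delta\lambda_0$. This is at most half the rate of any part chosen later, so (H) holds at every stage.

When the procedure stops, return to the first pair $A,B$, for which $\lambda=\lambda_0$. Every other part either belongs to another pair or has rate below $228\delta\lambda_0$. Hence $\Lambda\le228\delta\lambda_0$ for the first pair, and (13) gives
$$\ell\le38000\,\delta^2\lambda_0\le\delta\lambda_0 .$$

Both $w(A,B)$ and $w(B,A)$ are therefore at least $(1-7\delta)\lambda_0$. It follows that
$$\lambda_0\pi(A)\ge\Phi(A)\ge F(B,A)\ge(1-7\delta)\lambda_0\pi(B),$$
and the same holds with $A$ and $B$ exchanged. So $|\pi(A)-\pi(B)|\le7\delta\,\pi(C)$. Writing $\bar\pi=\max\{\pi(A),\pi(B)\}$, we also have
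$$\kappa(A,B)\ge(1-7\delta)^2\lambda_0\bar\pi,\qquad\Phi(C)\le38000\,\delta^2\lambda_0\bar\pi\le\epsilon^2\kappa(A,B).$$
Thus $A$ and $B$ form an $\epsilon$-match, which is the desired contradiction. ∎

## Appendix B. Proofs of the main results and corollaries

**Proof of Proposition 1.** For given signals, the update (1) preserves the coordinatewise order. On constant vectors it acts as the isolated walk. Comparing $x_0$ with $(\min_ix_{i,0})\mathbf 1$ and $(\max_ix_{i,0})\mathbf 1$ gives the bounds, and the monotonicity statements follow in the same way.

The isolated walk has steps $\pm1$. It moves up with probability $(1+h+c)/2$ on the positive side and $(1+h-c)/2$ on the negative side. If $h\ge c$, it leaves the negative side almost surely, and each time it has a fixed positive chance of never returning. If $h<c$, then $q$ is harmonic for the walk, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Starting from the step that crosses zero, its increments decay with ratio $\zeta_+$ to the right and $\zeta_-$ to the left. Normalizing their sum to one gives the formulas. ∎

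The same comparison shows that the events $\{i\in G\}$ are nested. For nonempty $A$, therefore,
$$\Pr(G\cap A\ne\emptyset)=\max_{i\in A}q(x_{i,0}),\qquad\Pr(A\subseteq G)=\min_{i\in A}q(x_{i,0}).\tag{14}$$

**Proof of Theorem 1.** Put $\omega=1-b$, so that $r\le\omega$. As $\omega\to0$, $W^{\lceil1/\omega\rceil}$ tends to $H_1$, which has positive entries. Hence there are $K,\nu>0$ such that, for small $\omega$,
$$\|W^k-\mathbf 1\pi^\top\|_\infty\le Ke^{-\nu\omega k}\qquad(k\ge0).\tag{15}$$
It follows that $W^k-H_{\omega s}\to0$ uniformly over $k,s\ge0$ with $|k-s|\le2$. On bounded ranges of $\omega k$ this is the usual exponential limit, and beyond them both matrices are close to $\mathbf 1\pi^\top$.

Suppose that a schedule $S$ equals $S_s$ on $[\omega s,\omega(s+1))$ for all but a bounded number of integers $s$. Then, for fixed $a>0$,
$$v_j^S(\omega t')=\frac1t\sum_{s<t}W^{t-1-s}(j,S_s)+o(1),\tag{16}$$
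uniformly over such schedules, integers $t\ge\lfloor a/\omega\rfloor$, and $t'\in[t,t+1]$. Fix a signal path on which Lemma 1 holds and Lemma 2 holds for all rational $\delta>0$. We may decrease the constant $a$ of Lemma 1 freely, and we assume $a\le\frac12$.

*If $\varphi(G)>(1-\rho)/2$, society ends on the correct side for all small $\omega$.* Choose a schedule $S$ for $G$ whose infimum exceeds $(1-\rho)/2$. Decrease $a$ so that $S$ is constant on $[0,a]$. Put $S_s=\emptyset$ for $s<\sigma$ and $S_s=S(\omega s)$ afterwards.

We show by induction that $S_t\subseteq P_t$. Lemma 1 covers $t\le a/\omega$. For later $t$ and $j\in S_t$, Lemma 2 and (16) give
$$x_{j,t}/t\ge c\,\big(\rho-1+2v_j^S(\omega t)\big)-\delta-o(1).$$
This is positive, uniformly in $t$, once $\delta$ and then $\omega$ are small. Since $S_t=N$ eventually, the claim follows.

*If society ends on the correct side along a sequence $\omega\to0$, then $\varphi(G)\ge(1-\rho)/2$.* We have $(W-I)W^k=\omega(\hat g-I)(W^k-\mathbf 1\pi^\top)$. Iterating (1) and using (15) gives $\|x_{t+1}-x_t\|_\infty\le K'$, with $K'$ independent of $t$ and $\omega$.

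Let $t_0=\lfloor a/\omega\rfloor$ and $t_{l+1}=\lceil(1+\delta)t_l\rceil$. Put $S_s=G$ for $s<t_0$. For $s\in[t_l,t_{l+1})$, let $S_s$ be the union of the sets $P_{s'}$ over $s'\in[t_l,t_{l+1})$. Then $S(s)=S_{\lfloor s/\omega\rfloor}$ is a schedule for $G$, and $P_s\subseteq S_s$ for $s\ge\sigma$.

If $t\ge t_0$ and $j\in S_t$, then $x_{j,s'}\ge0$ at some date $s'$ within $\delta t$ of $t$. Hence $x_{j,t}\ge-K'\delta t$. Apply the upper bound of Lemma 2, with the first $\sigma$ sets replaced by $N$. The number of changes before $t$ is at most $2+t/(\delta t_0)$, whose ratio to $t$ tends to zero uniformly. By (16), for $t'\in[t,t+1)$,
$$-K'\delta\le c\,\big(\rho-1+2v_j^S(\omega t')\big)+\delta+o(1).$$
At times $0<s<\omega t_0\le\frac12$, every $j\in G$ has $v^S_j(s)\ge e^{-1/2}>\frac12$. Therefore $\varphi(G)\ge(1-\rho)/2-(K'+1)\delta/(2c)$. Letting $\delta\to0$ proves the claim.

Equality is excluded by hypothesis, so bounded convergence gives $p\to\Pr(\varphi(G)>(1-\rho)/2)$. This event is the union of the nested events $\{A\subseteq G\}$ over sets $A$ with $\varphi(A)>(1-\rho)/2$. Now apply (14). ∎

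**Proof of Theorem 2.** *Part 1.* By (14), it suffices to show that, for small exposure, society ends on the correct side whenever $G\ne\emptyset$.

Put $\epsilon=\rho/20$ and take $i\in G$. In a bracket of $\epsilon$-matches, let $\{i\}=A_0\subset A_1\subset\dots\subset A_m=N$ be the blocks containing $i$. Write $T_k=T_{A_k}$, and note that $T_0\ge1/r$.

Use Lemma 2 with $\delta=c\rho/16$. Choose an integer $t_0\ge\sigma$ with $L+M+2<c\rho t_0/8$. Let the exposure be small enough that
$$Lr\le c\rho/16,\qquad4t_0\le a/r,\qquad t_0\le\epsilon/r .$$
Define $t_{k+1}=T_k/\epsilon$ for $0\le k\le m$, so that $t_{m+1}=\infty$. By (2) and the choice of $r$,
$$t_k\le\epsilon T_k=\epsilon^2t_{k+1}.\tag{17}$$

Applying Lemma 2 with $S_s=\emptyset$ for $s<t'$ and $S_s=A$ afterwards gives $v\ge u_t^A(j)-(t'+1)/t$. We thus obtain the following criterion.

> If $t\ge t_0$, if $A\subseteq P_s$ for all integers $s\in[t',t)$, and if $u_t^A(j)-t'/t\ge\frac12-\frac{15}2\epsilon$, then $x_{j,t}>0$.

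Indeed, $15\epsilon=3\rho/4$, so $x_{j,t}\ge c\rho t/4-2-c\rho t/8-L-M>0$.

We prove by induction on the integer $t\ge t_0$ that $A_k\subseteq P_t$ whenever $t_k\le t<t_{k+1}$. The sets $A_k$ increase, so the induction hypothesis gives $A_l\subseteq P_s$ for all $s\in[t_l,t)$. Let $j\in A_k$. There are three cases.

* Suppose that $t<4t_k$. If $k=0$, use Lemma 1. Otherwise take $A=A_{k-1}$ and $t'=t_{k-1}$. By (7) and (17),
$$u_t^A(j)-t'/t\ge\tfrac12-\epsilon-2\epsilon-4\epsilon-\epsilon^2.$$
* Suppose that $4t_k\le t\le T_k/4$. Take $A=A_k$ and $t'=t_k$. By (6),
$$u_t^A(j)-t'/t\ge1-4\epsilon^2-\tfrac18-\tfrac14.$$
* Suppose that $T_k/4<t<t_{k+1}$, so that $k<m$. Take $A=A_k$ and $t'=t_k$. By (8) and (17),
$$u_t^A(j)-t'/t\ge\tfrac12-\epsilon-\tfrac\epsilon2-4\epsilon.$$

The criterion applies in each case. Hence $P_t=N$ for all $t\ge t_m$.

*Part 2.* Take $r_0\le\frac12$. By Lemma 6 with $\delta=\rho$, some proper set $A$ satisfies $u_t^A(j)<\frac12-\rho$ for all $j\notin A$ and all $t$. Apply Lemma 3 with $\bar u=\frac12-\rho$ and $T=\infty$. For small exposure, society can end on the correct side only if $G\not\subseteq A$. Now use (14). ∎

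**Proof of Theorem 3.** Sufficiency follows from Proposition 1 and part 1 of Theorem 2.

For necessity, let all self-weights be at least $\underline b>0$. Suppose first that $r(W_k)\ge\underline r>0$ along a subsequence. Fix a state with $\rho<1$. Give conviction $\frac12$ to an agent $i$ with $1-W_{ii}\ge\underline r$, and conviction $-\tau$ to all others, where $\tau$ is a large half-integer. After one period, every conviction is at most $\frac32-\tau\min\{\underline b,\underline r\}$. Proposition 1 gives
$$p\le q\big(\tfrac32-\tau\min\{\underline b,\underline r\}\big).$$
For large $\tau$, chosen independently of $k$, this is below $q(\frac12)/2$. So the sequence is not self-correcting.

Suppose next that $r(W_k)\to0$ but $\Delta(W_k)\ge\underline\Delta>0$ along a subsequence. Choose $\theta$ so close to $\frac12$ that $\rho<\min\{10^{-6},\underline\Delta/200\}$. Give conviction $\frac12$ to the set $A$ from part 2 of Theorem 2, and $-\frac12$ to everyone else. Then $\limsup p\le q(-\frac12)<q(\frac12)$ along the subsequence. Again the sequence is not self-correcting. ∎

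**Proof of Proposition 2.** The numbers $2^{-d_i}$ sum to one and the flows are symmetric, so $\pi$ is invariant. Each off-diagonal weight is at most $r/2$, with equality between two sibling leaves of depth $D$. This gives the exposure bounds.

At every internal node, the two subtrees have equal influence and are joined by one edge. At most two edges leave their union. These belong to proper ancestors of the node, so each carries at most $\epsilon^2/2$ times the flow on the joining edge. Every node is therefore an $\epsilon$-match. ∎

**Proof of Corollary 1.** For fixed $n$, pass to a subsequence on which the same bracket realizes $\Delta(W_k)\to0$. In the limit, every match splits influence equally, so a leaf of depth $d$ has influence $2^{-d}$.

Conversely, if powers of $\frac12$ sum to one and there are at least two of them, the two smallest are equal. Merging these repeatedly produces a binary tree, to which Proposition 2 applies.

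Finally, let $\pi$ be uniform and $\epsilon<\frac13$. Two distinct powers of two differ by at least one third of their sum. By induction, the size of every $\epsilon$-block is a power of two. ∎

**Proof of Corollary 2.** Here $1-W_{ii}=r=1-b$. Every neighbor of $i$ has degree at least two, so $W_{ji}\le r/2$ for $j\ne i$. Hence
$$W^{s+1}(j,\{i\})\le(1-r)\,W^s(j,\{i\})+\tfrac r2\big(1-W^s(j,\{i\})\big).$$
For $r\le\frac23$ and $j\ne i$, induction gives $W^s(j,\{i\})\le\frac13$. Apply Lemma 3 with $A=\{i\}$, $T=\infty$ and $\bar u=\frac13<(1-\rho)/2$, and then use (14). On the triangle, Example 1 shows that the ceiling is attained in the limit when $\rho>\frac13$. ∎

**Proof of Corollary 3.** For part 1, use Proposition 2 with $\epsilon=\rho/20$ and a tree of depth $D=\lceil\log_2n\rceil$. Each side $A$ of the final match has
$$T_A=\frac2r\Big(\frac4{\epsilon^2}\Big)^{D-1}\le\frac2r\,n^{2\log_2(40/\rho)}.$$
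The proof of Theorem 2 gives $t^*\le\lceil T_A/\epsilon\rceil$ for small exposure whenever $G\ne\emptyset$.

For part 2, let $\epsilon=200\rho$. If $\Delta(W)>\epsilon$, the proof of Theorem 2 provides a proper set $A$ such that, for small exposure, $G\subseteq A$ implies $t^*=\infty$.

Otherwise take a bracket of $\epsilon$-matches. It has a leaf of depth at least $\log_2n$. Let $B$ be the side of the final match containing that leaf, and let $A=B^c$. By (2),
$$T_B\ge\frac1r\,\epsilon^{-2(\log_2n-1)}=\frac1r\,(n/2)^{2\log_2(1/\epsilon)} .$$
For $j\in B$ and $t\le T_B/4$, (6) gives $u_t^A(j)=1-u_t^B(j)\le\frac14$. By Lemma 3, for small exposure, $G\subseteq A$ implies $t^*>T_B/4$. ∎
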